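\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}

\title{Adaptive Sampling-based Approximations with Minimax Performance for the Probabilistic Reach-Avoid Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the computation of maximal reach-avoid probabilities for controlled Markov processes on general state spaces, using a simulator and a class of state-value functions. The known a-priori bound for Fitted Value Iteration depends on a sampling distribution supplied by the user, can grow exponentially with the horizon $H$, and calls for order $\Delta^{-4}$ transitions to reach accuracy $\Delta$. It also needs the class to be nearly closed under the dynamic programming operator. We give a scheme that selects its own base points and only needs the class to approximate the optimal value functions uniformly. Let $\A$ be the action set, $d$ the pseudo dimension of the class, and $\Lambda^*$ the coverage coefficient of the \emph{best} sampling distribution, which is unknown to the scheme. Then $\tO(|\A|H^2\Lambda^*d/\Delta^2)$ transitions suffice for every $\Delta$, and $\tO(|\A|\Lambda^*d/\Delta^2)$ suffice for small $\Delta$. A lower bound shows that the second rate is optimal up to logarithms. No class of action-value functions or of policies is used: the scheme explores by following the disagreement between two candidate value functions.
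\end{abstract}

\section{Introduction}

The question studied here belongs to three fields. The models are controlled Markov processes on general state spaces, as in stochastic control. The quantity of interest comes from formal verification: it is the largest probability with which a trajectory can be steered into a target set, within a given horizon and without leaving a safe set. The methods come from statistical learning, since this probability is to be computed from simulated transitions with the help of a class of approximating functions.

Dynamic programming characterizations of the problem are due to \citet{APLS} and \citet{SL}. Gridding schemes solve the recursions with deterministic guarantees, at a cost exponential in the dimension \citep{SA}. \citet{HBA} avoided the grid by adapting the Fitted Value Iteration (FVI) algorithm of \citet{MS}. They draw base points from a given distribution $\eta$ and fit state-value functions from a class $\W$ of pseudo dimension $d$. For horizon $H$, action set $\A$ and $p\ge1$, their main theorem gives, with high probability,
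\begin{equation}\label{eq:old}
\text{error}\le\Delta+\Gamma_p\,d_{p,\eta}(\T\W,\W)
\quad\text{from}\quad
\tO\big(|\A|Hd\,(\Gamma_p/\Delta)^{2p+2}\big)\text{ transitions}.
\end{equation}
Here $d_{p,\eta}(\T\W,\W)$ is the inherent Bellman error and $\Gamma_p=B_0\sum_{k=1}^{H-1}B^{(k-1)/p}$, where $B_0$ and $B$ measure the mismatch between $\eta$ and the dynamics. They point to the design of better sampling distributions as an open direction.

Two later lines of work in reinforcement learning come closest to ours. In the first, a good sampling distribution is given. \citet{XX} find an $\eps$-optimal policy of a discounted problem with $\tO(CH\ln|\mathcal F|/\eps^2)$ transitions, where $C$ is the concentrability of that distribution, $H$ is the effective horizon, and $\mathcal F$ is a finite class containing the optimal \emph{action}-value function. In the second, a good distribution is only assumed to exist, a property called coverability \citep{Xie}. \citet{MFR} then learn from a class containing the optimal action-value function, with a number of transitions that is of order $\eps^{-4}$ and quadratic in the coverability coefficient. Their algorithm for state-value classes needs a stronger coverage condition, together with either an action gap or realizability of the value of every policy. For linear state-value classes, \citet{Weisz} need no coverage, but their bound is exponential in $|\A|$.

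This article treats the case in which neither a sampling distribution nor action values are available. The difficulty is that a state-value function does not specify a policy with which to explore, and simulating its greedy policy takes order $\Delta^{-2}$ transitions at every step. Our main result, Theorem~\ref{thm:main}, nevertheless attains the rate $\Delta^{-2}$, with linear dependence on the coverage coefficient of the best distribution and without closure of $\W$ under the dynamic programming operator. For small $\Delta$ it matches the lower bound of Theorem~\ref{thm:lower} in all parameters, up to logarithms. It requires uniform approximation by $\W$. For approximation in $L^p(\eta)$, as in \eqref{eq:old}, Theorem~\ref{thm:fixed} obtains the same optimal rate when $\eta$ is given. Like \eqref{eq:old}, our results concern the reach-avoid probability rather than a controller, and they count transitions rather than arithmetic operations.

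Several ingredients are borrowed. Rejecting candidates by empirical Bernstein tests whose sizes range over many scales is the method of \citet{XX}. Discarding state-value candidates that fail local consistency checks appears in \citet{Weisz}, and recursive calls on stored states appear in \citet{MFR}. Our quadratic change of variables is a form of the total-variance argument \citep{AMK}, and the counting of rounds is a variant of the coverability argument of \citet{Xie}. The new ingredient is the search for base points, which is a sampled Doob transform of the process by the disagreement between two candidates. All proofs are in the Appendix.

\section{Probabilistic Reach-Avoid Problem over General Markov Processes}

\subsection{Definition}

The process has a Borel state space $\X$, a finite action set $\A$ and a Borel kernel $T_x(\cdot\mid x,a)$. Densities are not required. We write $P_af(x)=\int f(y)\,T_x(dy\mid x,a)$. Policies are Markov and may be randomized.

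Fix a safe set $A$, a target set $K$ and a horizon $H\ge2$, and put $S=A\setminus K$. For $v:S\to[0,1]$ define
\[
\bar v=\ind_K+\ind_Sv,\qquad \T v=\max_{a\in\A}P_a\bar v .
\]
Let $W_H^*=0$ and $W_k^*=\T W^*_{k+1}$. For $x\in S$, the maximal probability of reaching $K$ within $H$ steps while staying in $A$ is $r^*(x)=W_0^*(x)$ \citep{SL}.

Given a known distribution $P_0$ on $S$ and $\Delta,\delta\in(0,1/2]$, we seek a function $\hat r$ with
\begin{equation}\label{eq:acc}
\Prob\Big\{\int|\hat r-r^*|\,dP_0>\Delta\Big\}\le\delta .
\end{equation}
For a point mass $P_0=\delta_{x_0}$ this is the requirement of \citet{HBA}. The kernel is accessed through a simulator. One \emph{transition} is one independent draw from $T_x(\cdot\mid x,a)$, and the drawn state is a \emph{successor} of $x$.

\subsection{Function Class and Coverage}

Let $\W$ be a class of measurable functions $S\to[0,1]$ with pseudo dimension at most $d$, where $d\ge1$. That is, the sets $\{(x,s):v(x)\ge s\}$, $v\in\W$, have VC dimension at most $d$. To avoid questions of measurability we take $\W$ countable. A \emph{candidate} is a sequence $w=(w_0,\dots,w_{H-1})\in\W^H$, completed by $w_H=0$. Put
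\[
\zeta_\infty=\inf_w\max_{k<H}\sup_{x\in S}|w_k(x)-\T w_{k+1}(x)| .
\]

\begin{assumption}\label{ass}
$\zeta_\infty<\Delta/(4000H)$.
\end{assumption}

Since $\T$ is non-expansive, $\zeta_\infty\le2\max_k\inf_{v\in\W}\|v-W^*_k\|_\infty$. The assumption therefore holds whenever $\W$ contains the optimal value functions, however large the inherent Bellman error is.

\begin{definition}[Coverage]
For an initial distribution $\rho$ on $S$ and a policy $\pi$, let $\omega_k^\pi(E)=\Prob^\pi_\rho\{x_0,\dots,x_k\in S,\ x_k\in E\}$. For a distribution $\eta$ on $S$, let $C_k$ be the least constant with $\omega_k^\pi\le C_k\eta$ for all $\pi$. Put
\[
\Lambda_\eta(\rho)=\sum_{k=0}^{H-1}C_k,\qquad
\Lambda(\rho)=\max\Big\{H,\inf_\eta\Lambda_\eta(\rho)\Big\},\qquad
\Lambda^*=\Lambda(P_0),\qquad \bar\Lambda=\sup_{x\in S}\Lambda(\delta_x).
\]
\end{definition}

Comparison with uniformly random actions shows that $\Lambda(\rho)\le H\sum_{k<H}|\A|^k$, so these numbers are finite. If $T_x(\cdot\mid x,a)\le C\eta$ on $S$ for all $x,a$ and some $C\ge1$, the distribution $(\rho+\eta)/2$ shows that $\Lambda^*,\bar\Lambda\le2CH$.

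For a kernel with density $t_x$ and $P_0=\delta_{x_0}$, the constants in \eqref{eq:old} are
\[
B_0=\sup_{y\in S}\max_a\frac{t_x(y\mid x_0,a)}{\eta(y)},\qquad
B=\sup_{y\in S}\int_S\max_a\frac{t_x(y\mid x,a)\eta(x)}{\eta(y)}\,dx .
\]
Induction gives $\omega_k^\pi\le B_0B^{k-1}\eta$ for $k\ge1$. Hence $\Lambda^*\le\max\{H,2+2\Gamma_1\}$ for \emph{every} choice of $\eta$.

\section{Value Fitting with Adaptive Base Points}

The scheme has a budget of $n$ transitions. Throughout,
\[
L=\ln(8|\A|Hn/\delta),\qquad \tau=\Delta/(2000H),
\]
and $c$ denotes absolute constants that may change between occurrences. The algorithms work with the functions of $\W$ rounded down to multiples of $1/(nH)$, and from now on candidates are built from the rounded class. Rounding changes each residual $w_k-\T w_{k+1}$ by at most $1/(nH)$.

\subsection{Tests}

For $m\ge2$ numbers in $[0,1]$ with mean $\bar Y$ and unbiased sample variance $\hat\sigma^2$, put
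\[
Y^\pm=\bar Y\pm\big(2\hat\sigma\sqrt{L/m}+4L/m\big).
\]
A \emph{test of size $m$} at a base point $x\in S$ consists of $m$ successors of $x$ under each action. We write $\hat P_a^\pm f$ for the numbers $Y^\pm$ computed from the values of $f$ at the successors under $a$. The \emph{violation} of a pair of functions $(v,v')$ is the distance from $v(x)$ to the interval
\[
\big[\max_a\hat P_a^-\bar v',\ \max_a\hat P_a^+\bar v'\big].
\]
A candidate $w$ is \emph{consistent} if $(w_k,w_{k+1})$ has violation at most $\tau$ in every stored test, for every $k<H$.

\subsection{Selection of the Base Points}

For $|\lambda|\le1/2$ let $\phi_\lambda(s)=s-\lambda s(1-s)$. This function is increasing and $\frac32$-Lipschitz on $[0,1]$, and it fixes $0$ and $1$. For $\lambda\in(0,1/2]$, the \emph{disagreement} of an ordered pair of candidates $(w,w')$ is
\begin{equation}\label{eq:g}
g_k=\big(\phi_\lambda(\bar w_k)-\phi_{-\lambda}(\bar w'_k)\big)_+ .
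\end{equation}
It vanishes off $S$ and for $k=H$. On $S$,
\begin{equation}\label{eq:sandwich}
(w_k-w_k')_+-\lambda/2\le g_k\le(w_k-w_k')_+ .
\end{equation}
For any sequence $f$ of $[0,1]$-valued functions that vanish off $S$ and for $k=H$, define the \emph{defect}
\[
\ell_k[f]=\big(f_k-\max_aP_af_{k+1}\big)_+ .
\]
A disagreement that is positive initially must be lost through defects before time $H$. The next procedure takes such a sequence $h$ and looks for a state at which this happens.

\begin{algo}[$\textsc{Search}(h,\rho,k_0,m)$]\label{alg:search}
Put $G_k=\phi_{1/2}(h_k)$ and $Z=\int G_{k_0}\,d\rho$.
\begin{enumerate}
\item Set $k=k_0$ and draw $x$ from the distribution $G_{k_0}\,d\rho/Z$.
\item Draw $m$ successors of $x$ under each action, and choose $a$ maximizing $\hat P_a^+h_{k+1}$.
\item Draw $m$ new successors $y_1,\dots,y_m$ under $a$. With probability
\[
G_{k+1}(y_i)\Big/\max\Big\{mG_k(x),\sum_{j}G_{k+1}(y_j)\Big\}
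\]
replace $(x,k)$ by $(y_i,k+1)$ and go to step 2. With the remaining probability, return $x$.
\end{enumerate}
\end{algo}

The search only moves to states with $G_k>0$, so it stops in $S$ at some stage $k<H$.

\begin{algo}[$\textsc{Refine}(\rho,\eps,u)$]\label{alg:refine}
Put
\[
\beta=\frac{\eps}{32uH},\qquad m=\Big\lceil\frac{260L}{\beta}\Big\rceil,\qquad
M=\Big\lceil\frac{500L}{\eps u}\Big\rceil,\qquad J=\Big\lceil\log_2\frac1\beta\Big\rceil .
\]
While there are consistent $w,w'$ and a stage $k_0$ with $\int(w_{k_0}-w'_{k_0})_+\,d\rho>\eps$, choose such a triple and perform the following \emph{round}.
\begin{enumerate}
\item Form $g$ by \eqref{eq:g} with $\lambda=\eps$, put $h_k=\min\{g_k/u,1\}$, and let $x=\textsc{Search}(h,\rho,k_0,m)$.
\item Draw $j\in\{0,\dots,J\}$ with $\Prob\{j\ge i\}=2^{-i}$ for $0\le i\le J$. Make and store a test of size $2^jM$ at $x$.
\item If $u<1$, form a list of $\lceil1/u\rceil$ new successors of $x$ under each action and $\lceil1/u\rceil$ draws from $\rho$. Call $\textsc{Refine}(\delta_y,u,1)$ for each $y\in S$ in the list.
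\end{enumerate}
\end{algo}

All calls share one store of tests. The complete scheme, with parameter $u\in\{1,1/H\}$, calls $\textsc{Refine}(P_0,\Delta/4,u)$ and returns $\hat r=\hat w_0$ for any consistent $\hat w$. It aborts if the budget is exhausted or no consistent candidate remains. It uses neither $d$ nor any coverage coefficient.

With $u=1$ there will be about $\Lambda^*d/\Delta$ rounds, each costing about $|\A|H^2/\Delta$ transitions. With $u=1/H$, disagreements larger than $1/H$ are removed by nested calls of low accuracy. This makes both the number of rounds and the cost of each search smaller by a factor $H$.

\section{A-Priori Probabilistic Error Bounds}

We first relate defects to single tests, then study the law of the base points, and finally count the rounds.

\subsection{Error Bounds on a Single Test}

\begin{lemma}\label{lem:int}
Let $Y^\pm$ be computed from $m\ge2$ independent copies of $Y\in[0,1]$, which has variance $\sigma^2$. With probability at least $1-4e^{-L}$,
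\[
Y^-\le\E Y\le Y^+\quad\text{and}\quad|Y^\pm-\E Y|\le\theta\sigma^2+\frac{20L}{\theta m}\quad\text{for all }\theta\in(0,1].
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $g$ be the disagreement of $(w,w')$, and let $s\ge0$. If
\[
\ell_k[g](x)>\frac{120L}{\lambda m}+3s,
\]
then with probability at least $1/2$ a new test of size $m$ at $x$ gives violation greater than $s$ to $(w_k,w_{k+1})$ or to $(w'_k,w'_{k+1})$.
\end{lemma}

The threshold is of order $1/m$ rather than $1/\sqrt m$, because the curvature of $\phi_{\pm\lambda}$ absorbs the variance.

\subsection{Error Propagation and Global Error Bounds}

\begin{lemma}\label{lem:search}
Let $Z>0$, $\beta\in(0,1]$ and $m=\lceil260L/\beta\rceil\le n$. There is a policy $\pi$ such that the law $\sigma_k$ of the output of Algorithm~\ref{alg:search}, restricted to the event that it stops at stage $k$, satisfies
\[
\sigma_k(dx)\le Z^{-1}\min\Big\{1,\ \tfrac32\ell_k[h](x)+\tfrac\beta2\Big\}\,\omega^\pi_{k-k_0}(dx),
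\]
where $\omega^\pi$ is started from $\rho$.
\end{lemma}

The base points are thus dependent, but their conditional laws are dominated by the best $\eta$. For such data we need a uniform bound of the kind developed in smoothed online learning \citep{HRS,BRS}. We prove the version that we use.

\begin{lemma}\label{lem:unif}
Let $\xi_1,\dots,\xi_R$ be an adapted sequence whose conditional laws satisfy $\mu_t\le\kappa\nu$, for a fixed distribution $\nu$. Let $\mathcal E$ be a countable class of sets of VC dimension at most $V$, where $V\ge1$. With probability at least $1-e^{-L}$, for all $E\in\mathcal E$ and $t\le R$,
\[
\sum_{s\le t}\mu_s(E)\le2\sum_{s\le t}\ind_E(\xi_s)+c\big(V\ln(2\kappa R)+L\big).
\]
\end{lemma}

In our applications $\kappa,R,d\le n$ and $V\le cdL$ (Appendix~\ref{app:unif}). The last term is then at most $q=\lceil c_0dL^2\rceil$, for an absolute constant $c_0\ge6$.

\begin{lemma}\label{lem:rounds}
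Let $u\le1$ and $\Delta/4\le\eps\le\min\{u,1/2\}$. There is an absolute constant $c$ with the following property. Suppose that
\[
n_0:=c\,|\A|\Lambda(\rho)\,d\,L^4\,(1+H^2u^2)/\eps^2\le n,
\]
and let $\textsc{Refine}(\rho,\eps,u)$ run without a budget limit. Conditionally on the past, with probability at least $1-2e^{-L}$ it performs at most $c\Lambda(\rho)dL^2u/\eps$ rounds and uses at most $n_0$ transitions outside nested calls.
\end{lemma}

These lemmas combine into the global bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, under Assumption~\ref{ass}, the following holds. With probability at least $1-\delta$, the scheme returns within its budget a function $\hat r$ with $\int|\hat r-r^*|\,dP_0\le\Delta$, provided that either
\begin{enumerate}
\item[(a)] $u=1$ and
\[
n\ge c\,\frac{|\A|H^2\Lambda^*d\,L^4}{\Delta^2},\qquad\text{or}
\]
\item[(b)] $u=1/H$, $\Delta\le1/H$ and
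\[
n\ge c\,\frac{|\A|\Lambda^*d\,L^4}{\Delta^2}+c\,\frac{|\A|^2H^4\Lambda^*\bar\Lambda\,d^2L^6}{\Delta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[State values versus action values]
Relabel the actions by an arbitrary measurable permutation that depends on the state. This changes none of $W_k^*$, $\zeta_\infty$, $\Lambda^*$ and $\bar\Lambda$, so Theorem~\ref{thm:main} covers all relabelled models with the same class $\W$. A class containing the optimal action-value functions of all these models has infinite pseudo dimension as soon as two actions differ in value at infinitely many states. The theorem therefore does not follow from bounds for action-value classes.
\end{remark}

\subsection{Error Bounds for a Prescribed Sampling Distribution}

If $\eta$ is given, approximation in $L^p(\eta)$ suffices. Let
\[
\zeta_{p,\eta}=\inf_w\max_{k<H}\|w_k-\T w_{k+1}\|_{p,\eta},
\]
with the infimum taken before rounding, and let $\Lambda\ge\Lambda_\eta(P_0)$ be known. Put
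\[
J=\lceil\log_2(5\cdot10^4\Lambda/\Delta)\rceil,\qquad m_j=2^{J-j}\lceil(J+1)L/\Delta\rceil .
\]
At each level $j=0,\dots,J$, draw $2^jq$ base points from $\eta$ and make a test of size $m_j$ at each. Let $s_j(v,v')$ be the $q$-th largest violation of $(v,v')$ at level $j$. Return $\hat r=\hat w_0$, where $\hat w$ minimizes
\begin{equation}\label{eq:loss}
\max_{k<H}\sum_{j=0}^J2^{-j}s_j(w_k,w_{k+1})^p .
\end{equation}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c$ such that, if $n\ge c|\A|\Lambda dL^5/\Delta^2$, this scheme uses at most $n$ transitions and, with probability at least $1-\delta$,
\[
\int|\hat r-r^*|\,dP_0\le\Delta+c\,\zeta_{p,\eta}\sum_{k<H}C_k^{1/p}.
\]
\end{theorem}

To compare with \eqref{eq:old}, suppose that the kernel and $\eta$ have densities, $0\in\W$, $P_0=\delta_{x_0}$ and $B_0\ge1$. Sample from $(\eta+\delta_{x_0})/2$, and let the functions take arbitrary rational values at $x_0$. This raises $d$ by at most one and does not affect $\T$. Backward induction gives $\zeta_{p,\eta}\le d_{p,\eta}(\T\W,\W)$, and we have $\sum_kC_k^{1/p}\le4\Gamma_p$ and $\Gamma_1\le\Gamma_p^p$. So the bias is at most a constant times that in \eqref{eq:old}, while the number of transitions falls to $\tO(|\A|d\,\Gamma_p^p/\Delta^2)$.

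\subsection{Discussion on the Global Error Bounds}

For $\Delta\le(|\A|H^4\bar\Lambda d)^{-1}$, Theorem~\ref{thm:main}(b) uses $\tO(|\A|\Lambda^*d/\Delta^2)$ transitions. No scheme can do substantially better, even if it knows the best $\eta$ and may query arbitrary states.

\begin{theorem}\label{thm:lower}
Let $|\A|\ge2$ and $\Delta\le1/104$, and let $b\ge0$, $D\ge1$ and $H\ge2b+2$ be integers. Put $\Lambda=2^{b+1}H$ and $d=6D$. There are a distribution $P_0$, a class $\W$ of pseudo dimension at most $d$, and a family of models with $\zeta_\infty=0$ and $\Lambda^*,\bar\Lambda\le\Lambda$, with the following property. Any scheme that uses at most $n$ transitions and satisfies \eqref{eq:acc} with $\delta=1/8$ on the whole family has
\[
n\ge\frac{|\A|\Lambda d}{2\cdot10^5\,\Delta^2}.
\]
For $D=1$ the distribution $P_0$ is a point mass.
\end{theorem}

Thus Theorem~\ref{thm:main} is minimax optimal up to logarithms for small $\Delta$, and up to a further factor $H^2$ for all $\Delta\le1/104$. For a single initial state, the lower bound establishes the dependence on $|\A|$, $\Lambda^*$ and $\Delta$, but not that on $d$.

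\section{Sample-Based Error Bounds}

Coverage only affects how long the scheme runs. Its output is certified by the samples.

\begin{proposition}\label{prop:cert}
Let Assumption~\ref{ass} hold and $n\ge4000/\Delta$. With probability at least $1-\delta/2$ the following are true. At every moment of the run there is a consistent candidate, and for all $k$ and $x\in S$,
\[
\inf_{w\text{ consistent}}w_k(x)-H\tau\le W_k^*(x)\le\sup_{w\text{ consistent}}w_k(x)+H\tau .
\]
If the scheme returns $\hat r$, then $\int|\hat r-r^*|\,dP_0\le\Delta$.
\end{proposition}

One may therefore double $n$ until the scheme returns, using summable values of $\delta$. Unlike the sample-based bound of \citet{HBA}, this certificate needs no knowledge of the kernel. On the other hand it relies on Assumption~\ref{ass}, which theirs does not.

\section{Case Study}

We evaluate the coverage coefficients for the two-room heating benchmark used by \citet{HBA}. There $H=10$, the set $S$ has area $19.25$, and the kernel is Gaussian with covariance $I/4$, so its density is at most $2/\pi$. For uniform $\eta$ this gives $\omega_k^\pi\le12.3\,\eta$ for all $k\ge1$. Hence
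\[
\Lambda^*,\bar\Lambda\le2+24.6\,(H-1)<224 .
\]
Their reported value $B=3.07$ gives $\Gamma_1>1.1\cdot10^4B_0$, and this factor roughly triples with each further time step. Moreover $\Gamma_1$ enters \eqref{eq:old} to the fourth power, whereas $\Lambda^*$ enters the leading term of Theorem~\ref{thm:main} linearly. This compares coverage coefficients only. Our absolute constants are large, and we report no numerical experiments.

\section{Conclusions and Future Work}

Reach-avoid probabilities can be computed from a class of state-value functions without choosing a sampling distribution. For small $\Delta$ the number of transitions is, up to logarithms, the minimax number for a user who knows the best distribution. It remains open whether the factor $H^2$ is needed at coarse accuracy, and whether a controller can be synthesized at the same cost. An efficient search over consistent candidates would also be needed in practice.

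\appendix

\section{Proof of Lemmas \ref{lem:int} and \ref{lem:test}}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
By \citet[Theorems 3 and 10]{MP}, each of the inequalities
\[
|\bar Y-\E Y|\le\sigma\sqrt{2L/m}+L/(3m),\qquad|\hat\sigma-\sigma|\le\sqrt{2L/(m-1)}
\]
holds with probability at least $1-2e^{-L}$. Suppose both hold, and put $z=\sqrt{L/m}$. Then $|\hat\sigma-\sigma|\le2z$, so
\[
|\bar Y-\E Y|\le2\hat\sigma z+4z^2\le2\sigma z+8z^2 .
\]
The first inequality says that $Y^-\le\E Y\le Y^+$. Together they give $|Y^\pm-\E Y|\le4\sigma z+16z^2\le\theta\sigma^2+20z^2/\theta$.
\end{proof}

We have $\E\phi_\lambda(Y)=\phi_\lambda(\E Y)+\lambda\sigma^2$, and $\phi_\lambda$ is increasing and $\frac32$-Lipschitz. Hence, for $\lambda\in(0,1/2]$, $s\in[0,1]$ and $\gamma\ge0$,
\begin{equation}\label{eq:curv}
s\le\E Y+\tfrac\lambda2\sigma^2+\gamma
\quad\Longrightarrow\quad
\phi_\lambda(s)\le\E\phi_\lambda(Y)-\tfrac\lambda4\sigma^2+\tfrac32\gamma .
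\end{equation}
Since $\phi_{-\lambda}(s)=1-\phi_\lambda(1-s)$, it also follows that $s\ge\E Y-\frac\lambda2\sigma^2-\gamma$ implies $\phi_{-\lambda}(s)\ge\E\phi_{-\lambda}(Y)-\frac32\gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
With probability at least $1-8|\A|e^{-L}\ge1/2$, the conclusion of Lemma~\ref{lem:int} holds for $\bar w_{k+1}$ and $\bar w'_{k+1}$ under every action. Suppose that on this event both violations are at most $s$. Let $a$ maximize $\hat P_a^+\bar w_{k+1}$. Then
\[
w_k(x)\le\hat P_a^+\bar w_{k+1}+s,\qquad w'_k(x)\ge\hat P_a^-\bar w'_{k+1}-s .
\]
Apply Lemma~\ref{lem:int} with $\theta=\lambda/2$, and then \eqref{eq:curv} and its reflection with $\gamma=40L/(\lambda m)+s$. This gives
\[
\phi_\lambda(w_k(x))-\phi_{-\lambda}(w_k'(x))
\le P_a\big(\phi_\lambda(\bar w_{k+1})-\phi_{-\lambda}(\bar w'_{k+1})\big)(x)+3\gamma
\le P_ag_{k+1}(x)+3\gamma .
\]
So $\ell_k[g](x)\le3\gamma$, contrary to the hypothesis.
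\end{proof}

\section{Proof of Lemma \ref{lem:search}}

The law of the action chosen in step 2 depends only on $(x,k)$, so it defines a randomized Markov policy $\pi$. Step 3 uses new samples. Given $(x,k,a)$, the probability of moving into a set $E$ is therefore at most
\[
\E\sum_{i=1}^m\frac{G_{k+1}(y_i)\ind_E(y_i)}{mG_k(x)}=\frac{P_a(G_{k+1}\ind_E)(x)}{G_k(x)} .
\]
By induction, and since $G$ vanishes off $S$, the law of the state on the event that stage $k$ is reached is at most $Z^{-1}G_k(x)\,\omega^\pi_{k-k_0}(dx)$.

Let $\hat G=m^{-1}\sum_iG_{k+1}(y_i)$. The probability of stopping at $(x,k)$ is $\E(1-\hat G/G_k(x))_+$. Hence
\[
\sigma_k(dx)\le Z^{-1}\,\E\big(G_k(x)-\hat G\big)_+\ \omega^\pi_{k-k_0}(dx).
\]
The expectation is at most $1$. It remains to bound it by $\frac32\ell+\beta/2$, where $\ell=\ell_k[h](x)$.

Except with probability $4|\A|e^{-L}\le1/m$, the conclusion of Lemma~\ref{lem:int} holds in step 2 for all actions. Condition on such an outcome. Let $a$ be the chosen action, and let $\sigma^2$ be the variance of $h_{k+1}$ under $a$. Taking $\theta=1/4$,
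\[
h_k(x)-\ell\le\max_{a'}P_{a'}h_{k+1}(x)\le\hat P_a^+h_{k+1}\le P_ah_{k+1}(x)+\tfrac14\sigma^2+80L/m .
\]
By \eqref{eq:curv} with $\lambda=1/2$,
\[
G_k(x)\le P_aG_{k+1}(x)-\sigma^2/8+\tfrac32\ell+120L/m .
\]
The variable $X=P_aG_{k+1}(x)-\hat G$ is centred, and $\E X^2\le9\sigma^2/(4m)$ because $\phi_{1/2}$ is $\frac32$-Lipschitz. The inequality $(X-s)_+\le X^2/(4s)$ for $s>0$ gives $\E(X-\sigma^2/8)_+\le9/(2m)$, which is also true when $\sigma=0$. Altogether,
\[
\E\big(G_k(x)-\hat G\big)_+\le\tfrac32\ell+\frac{120L+9/2+1}{m}\le\tfrac32\ell+\frac{130L}m\le\tfrac32\ell+\frac\beta2 .\tag*{\qed}
\]

\section{Proof of Lemma \ref{lem:unif}}\label{app:unif}

Put $N=\lceil e\kappa R\rceil$. By the packing bound of \citet{Haussler}, there is $\mathcal E_0\subset\mathcal E$ with $|\mathcal E_0|\le e(V+1)(2eN)^V$ such that each $E\in\mathcal E$ has some $E_0\in\mathcal E_0$ with $\nu(E\triangle E_0)\le1/N$.

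For fixed $E_0$, the process $\exp\sum_{s\le t}\big(\mu_s(E_0)/2-\ind_{E_0}(\xi_s)\big)$ is a supermartingale, because $1-(1-e^{-1})z\le e^{-z/2}$ for $z\in[0,1]$. By the maximal inequality and a union bound, with probability at least $1-e^{-L}/2$,
\begin{equation}\label{eq:net}
\sum_{s\le t}\mu_s(E_0)\le2\sum_{s\le t}\ind_{E_0}(\xi_s)+2\ln(2|\mathcal E_0|)+2L\qquad\text{for all }t\text{ and }E_0 .
\end{equation}

Let $\mathcal D$ consist of the sets $E_0\setminus E$ of $\nu$-measure at most $1/N$. By Sauer's lemma it has at most $(i+1)^{2V}$ traces on $i$ points. Fix $r\le R$, and let $Z_1,\dots,Z_{r+N}$ be independent with law $\nu$. Let $p_r$ be the probability that some member of $\mathcal D$ contains $Z_1,\dots,Z_r$. Given this event, the first such member misses the other $N$ points with probability at least $(1-1/N)^N\ge1/4$. In that case $\{1,\dots,r\}$ is a trace of $\mathcal D$ on the indices. By exchangeability,
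\[
\frac{p_r}4\le(r+N+1)^{2V}\binom{r+N}{r}^{-1}\le(2N+1)^{2V}\frac{r!}{N^r}.
\]
By successive conditioning, any $r$ of the variables $\xi_s$ have joint law at most $\kappa^r\nu^{\otimes r}$. So the probability that some member of $\mathcal D$ contains $r$ of them is at most
\[
\binom Rr\kappa^rp_r\le4(2N+1)^{2V}e^{-r}.
\]
For $r=\lceil L+\ln(8(2N+1)^{2V})\rceil$ this probability is at most $e^{-L}/2$, and it is zero if $r>R$.

Outside the two exceptional events, every $E$ and its neighbour $E_0$ satisfy
\[
\sum_{s\le t}\mu_s(E)\le\sum_{s\le t}\mu_s(E_0)+1,\qquad
\sum_{s\le t}\ind_{E_0}(\xi_s)\le\sum_{s\le t}\ind_E(\xi_s)+r .
\]
Combining these with \eqref{eq:net} proves the lemma.\qed

\paragraph{The events used below.}
A \emph{block} consists of a base point, a test at it, and a possibly empty list of states, with at most $n$ states in all. For rounded functions $v,v'$, where the zero function is allowed, and for $s\ge0$, define the sets of blocks
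\begin{align*}
E^1_{v,v',s}&=\{\text{the violation of }(v,v')\text{ exceeds }s\},\\
E^2_{v,v'}&=\{|v(y)-v'(y)|>u\text{ for some listed }y\in S\}.
\end{align*}
There are countably many of these with rational $s$, and the inequality of the lemma extends to all real $s$ by letting rationals decrease to $s$.

A rounded function is determined at a point by $nH$ threshold comparisons. By Sauer's lemma, the rounded class and zero have at most $2(in^2H+1)^d$ restrictions to the states of $i$ blocks. For fixed restrictions of $v$ and $v'$, varying $s$ gives at most $i+1$ traces. So the events have at most $4(i+2)(in^2H+1)^{2d}$ traces on $i$ blocks. For $d\le n$, their VC dimension is therefore at most $cdL$.

\section{Proof of Lemma \ref{lem:rounds}}

Write $\Lambda=\Lambda(\rho)$ and fix $\eta$ with $\sum_kC_k\le2\Lambda$. Since $n\ge n_0$ and $\Lambda\ge H$, a large constant in $n_0$ ensures that $m$, $d$, $1/\beta$, $8\Lambda/\eps$ and the size of any block are at most $n$. In particular $J\le cL$.

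\paragraph{Step 1: uniform control of the past.}
Let $\xi_t$ be the block produced by round $t$. Given its base point $x$, the block has a law $Q(\cdot\mid x)$ that does not depend on the past. By \eqref{eq:sandwich}, $\int g_{k_0}\,d\rho\ge\eps/2$. Since $G\ge h/2\ge g/2$, we have $Z\ge\eps/4$. By Lemma~\ref{lem:search}, the conditional law of the base point is at most $(8\Lambda/\eps)\eta$.

Lemma~\ref{lem:unif} therefore applies to the first $n$ blocks, with $\nu=\int Q(\cdot\mid x)\,\eta(dx)$ and $\kappa=8\Lambda/\eps$. If there are fewer rounds, we pad the sequence with draws from $\nu$. From now on we work on the event of that lemma.

Let $w,w'$ be the candidates of round $t\le n$. They are consistent. If $u<1$, the earlier nested calls have also ensured that $|w_k(y)-w'_k(y)|\le u$ for all $k$ and all previously listed $y\in S$. So no earlier block belongs to any of the sets
\[
E^1_{w_k,w_{k+1},\tau},\qquad E^1_{w'_k,w'_{k+1},\tau},\qquad E^2_{w_k,w'_k}.
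\]
Each such set $E$ therefore satisfies
\begin{equation}\label{eq:past}
\sum_{s<t}\mu_s(E)\le q .
\end{equation}

\paragraph{Step 2: late rounds have a large normalizer.}
Suppose that $\rho\{g_{k_0}>u\}>\eps/4$ in round $t$, which is possible only for $u<1$. Every list contains $\lceil1/u\rceil$ draws from $\rho$. By \eqref{eq:sandwich}, the set $E^2_{w_{k_0},w'_{k_0}}$ thus has $\mu_s$-measure at least $1-e^{-\eps/(4u)}\ge\eps/(8u)$ for every $s$. Then \eqref{eq:past} gives $t\le t_0:=1+8qu/\eps$.

Call a round \emph{late} if $t_0<t\le n$. Since $uh_k\ge g_k-\ind\{g_k>u\}$, every late round has
\begin{equation}\label{eq:Z}
Z\ge\eps/(8u).
\end{equation}

\paragraph{Step 3: defects are detected.}
Fix a round $t$, write $\ell_k=\ell_k[h]$, and put
\[
\psi_{t,k}(x)=Q\big(E^1_{w_k,w_{k+1},\tau}\cup E^1_{w'_k,w'_{k+1},\tau}\cup E^2_{w_{k+1},w'_{k+1}}\,\big|\,x\big).
\]
We claim that
\begin{equation}\label{eq:detect}
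\ell_k(x)\ge\beta\quad\Longrightarrow\quad\psi_{t,k}(x)\ge\ell_k(x)/4 .
\end{equation}
Write $\ell=\ell_k(x)\in[\beta,1]$. From $uh_k\le g_k$ and $g_{k+1}\le uh_{k+1}+\ind\{g_{k+1}>u\}$ we get
\[
u\ell\le\ell_k[g](x)+\max_aP_a\ind\{g_{k+1}>u\}(x).
\]
One of the two terms on the right is at least $u\ell/2$.

Suppose it is the first. With probability at least $\ell/2$ the level $j$ satisfies $2^j\ge1/\ell$. Since $\eps\ge\Delta/4$, we then have
\[
\frac{120L}{\eps2^jM}+3\tau\le0.24\,u\ell+0.2\,u\beta<\frac{u\ell}2 .
\]
Lemma~\ref{lem:test} gives $\psi_{t,k}(x)\ge\ell/4$.

Suppose it is the second. Then $u<1$, and the list contains a successor with $g_{k+1}>u$ with probability at least $1-e^{-\ell/2}\ge\ell/4$. By \eqref{eq:sandwich} the block then lies in $E^2_{w_{k+1},w'_{k+1}}$. This proves \eqref{eq:detect}.

\paragraph{Step 4: the number of rounds.}
For a late round $t$, let $f_{t,k}$ be the density with respect to $\eta$ of $\sigma_k$ restricted to $\{\ell_k\ge\beta\}$. Put $f_t=\sum_kf_{t,k}$. By Lemma~\ref{lem:search} and \eqref{eq:Z}, the search stops at a point with $\ell_k<\beta$ with probability at most $2\beta H/Z\le1/2$. Hence
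\[
\tfrac12\le\int f_t\,d\eta\le1 .
\]
On $\{\ell_k\ge\beta\}$, Lemma~\ref{lem:search}, \eqref{eq:Z} and \eqref{eq:detect} give
\[
f_{t,k}\le\frac{2\ell_k}{Z}\,C_{k-k_0}\le\frac{64u}\eps\,C_{k-k_0}\,\psi_{t,k}.
\]
Let $F_t$ be the sum of $f_s$ over the late rounds $s<t$. The measure $f_s\,d\eta$ is dominated by the conditional law of the base point of round $s$. So \eqref{eq:past} gives $\int F_t\psi_{t,k}\,d\eta\le3q$ for each $k$. Consequently
\[
\int F_tf_t\,d\eta\le\frac{384\,qu\Lambda}\eps,\qquad\int f_t^2\,d\eta\le\frac{128\,u\Lambda}\eps .
\]
If there are $R$ late rounds, the Cauchy--Schwarz inequality yields
\[
\frac{R^2}4\le\int\Big(\sum_tf_t\Big)^2d\eta=\sum_t\int(2F_tf_t+f_t^2)\,d\eta\le R\,\frac{896\,qu\Lambda}\eps .
\]
Among the first $n$ rounds, at most $R_0=\lceil t_0+3584\,qu\Lambda/\eps\rceil\le c\Lambda dL^2u/\eps$ are therefore performed. As $R_0<n$, this bounds the total number of rounds.

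\paragraph{Step 5: the number of transitions.}
A search uses at most $H(|\A|+1)m\le c|\A|H^2uL/\eps$ transitions, and a list uses at most $2|\A|/u$.

The levels $j_t$ are independent, with $2^{j_t}\le2^J$ and $\E2^{j_t}\le J+1$. For $X\in[0,1]$ we have $\E e^X\le e^{2\E X}$. So with probability at least $1-e^{-L}$,
\[
\sum_{t\le R_0}2^{j_t}\le2R_0(J+1)+2^JL .
\]
The tests use $|\A|M$ times this sum. The total is at most
\[
c|\A|\eps^{-2}\big(H^2u^2\Lambda dL^3+\Lambda dL^4+HL^2\big),
\]
which is at most $n_0$ because $H\le\Lambda$.\qed

\section{Proof of Proposition \ref{prop:cert} and Theorem \ref{thm:main}}

By Assumption~\ref{ass} and $n\ge4000/\Delta$, there is a rounded candidate $w^\circ$ with $\|w^\circ_k-\T w^\circ_{k+1}\|_\infty\le\tau$ for all $k$. Since $\T$ is non-expansive, $\|w_k^\circ-W_k^*\|_\infty\le H\tau$.

At most $n$ tests fit in the budget, and each uses new samples. Apply Lemma~\ref{lem:int} to $\bar w^\circ_{k+1}$ for every test, stage and action. Except with probability $4|\A|Hne^{-L}=\delta/2$, the interval of every test contains $\T w^\circ_{k+1}(x)$ for every $k$. Then $w^\circ$ is always consistent, which gives the first part of the proposition.

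When the scheme returns, the stopping rule applies to both $(\hat w,w^\circ)$ and $(w^\circ,\hat w)$. So $\int|\hat w_0-w_0^\circ|\,dP_0\le\Delta/2$, and the error is at most $\Delta/2+H\tau\le\Delta$. This proves Proposition~\ref{prop:cert}.

For Theorem~\ref{thm:main} it remains to show that, with probability at least $1-\delta/2$, the run without a budget limit uses at most $n$ transitions. In case (a) this is Lemma~\ref{lem:rounds} with $\eps=\Delta/4$ and $u=1$.

In case (b), apply that lemma to the outer call. It uses at most $c|\A|\Lambda^*dL^4/\Delta^2$ transitions of its own, and it has at most $c\Lambda^*dL^2/(H\Delta)$ rounds. Each round makes at most $(|\A|+1)H$ nested calls. The number of nested calls is thus at most $c|\A|\Lambda^*dL^2/\Delta$, which is less than $n$.

A nested call has $\eps=1/H$, $u=1$ and $\Lambda(\delta_y)\le\bar\Lambda$. By Lemma~\ref{lem:rounds} it uses at most $c|\A|H^4\bar\Lambda dL^4$ transitions. A union bound over the first $n$ calls gives failure probability at most $2ne^{-L}\le\delta/2$. Adding the costs gives the bound in (b).\qed

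\section{Proof of Theorem \ref{thm:fixed}}

The scheme uses $|\A|(J+1)qm_0\le c|\A|\Lambda dL^5/\Delta^2$ transitions. Put $\zeta=\zeta_{p,\eta}+2/(nH)$. Fix a rounded candidate $w^\circ$ whose residuals $e_k=|w^\circ_k-\T w^\circ_{k+1}|$ satisfy $\|e_k\|_{p,\eta}\le\zeta$.

\paragraph{The loss of $w^\circ$.}
As in the preceding proof, with probability at least $1-\delta/2$ the violation of $(w^\circ_k,w^\circ_{k+1})$ at each base point $x$ is at most $e_k(x)$. Let $e_k^*$ be the decreasing rearrangement of $e_k$ under $\eta$. The number of base points of level $j$ with $e_k>e_k^*(2^{-j-1})$ is binomial with mean at most $q/2$. It is less than $q$ except with probability $e^{-q/6}\le e^{-L}$. When this holds for all $j$ and $k$,
\[
\sum_j2^{-j}s_j(w^\circ_k,w^\circ_{k+1})^p\le\sum_j2^{-j}e_k^*(2^{-j-1})^p\le4\int_0^1(e_k^*)^p\le4\zeta^p .
\]
The loss \eqref{eq:loss} of $\hat w$ is then also at most $4\zeta^p$.

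\paragraph{The defects.}
Apply Lemma~\ref{lem:unif} with $\kappa=1$ at each level. It shows that, for all $v,v'$, a new test of level $j$ has violation greater than $s_j(v,v')$ with probability at most $3q/(2^jq)=3\cdot2^{-j}$. All the exceptional events so far have total probability at most $\delta/2+(H+1)(J+1)e^{-L}\le\delta$.

Let $g$ be the disagreement of $(\hat w,w^\circ)$ or of $(w^\circ,\hat w)$, with $\lambda=\Delta/2$. Fix $k$, and let $s_j$ be the larger of $s_j(\hat w_k,\hat w_{k+1})$ and $s_j(w^\circ_k,w^\circ_{k+1})$. Then $\sum_j2^{-j}s_j^p\le8\zeta^p$. By Lemma~\ref{lem:test}, the set
\[
X_j=\big\{x:\ell_k[g](x)>120L/(\lambda m_j)+3s_j\big\}
\]
has $\eta(X_j)\le12\cdot2^{-j}$.

Let $i(x)=1+\max\{j:x\in X_j\}$, with $i(x)=0$ if there is no such $j$. Then $\eta\{i(x)=i\}\le24\cdot2^{-i}$. Define
\[
(z,z')=\big(120L/(\lambda m_{i(x)}),\ 3s_{i(x)}\big)\ \text{ if }i(x)\le J,\qquad(z,z')=(1,0)\ \text{ otherwise}.
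\]
We have $\ell_k[g]\le z+z'$, with
\[
\|z\|_{1,\eta}\le(5760+12)\,2^{-J}\le\frac{\Delta}{8\Lambda},\qquad
\|z'\|_{p,\eta}\le3\cdot192^{1/p}\zeta\le576\,\zeta .
\]

\paragraph{Propagation.}
For any sequence $f$ as in the definition of the defect, let $\pi$ maximize $P_af_{k+1}$ at each stage. Iterating the definition gives
\[
\int f_0\,dP_0\le\sum_k\int\ell_k[f]\,d\omega_k^\pi .
\]
By H\"older's inequality, $\int v\,d\omega_k^\pi\le C_k^{1/p}\|v\|_{p,\eta}$ for $v\ge0$. Write $\Lambda_p=\sum_kC_k^{1/p}$.

Taking $f=g$ for both orders and using \eqref{eq:sandwich},
\[
\int|\hat w_0-w_0^\circ|\,dP_0\le2\big(\Delta/4+\Delta/8+576\,\zeta\Lambda_p\big).
\]
The sequence $f_k=\ind_S|w_k^\circ-W_k^*|$ has defect at most $e_k$, so $\int|w_0^\circ-r^*|\,dP_0\le\zeta\Lambda_p$. The error is thus at most $3\Delta/4+1153\,\zeta\Lambda_p$. Finally $\Lambda_p\le H+\Lambda\le2H\Lambda$, so the term $2/(nH)$ in $\zeta$ contributes at most $\Delta/4$.\qed

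\section{Proof of Theorem \ref{thm:lower}}

We attach slowly absorbing states, in the manner of \citet{AMK}, to the leaves of trees and apply Assouad's method.

\paragraph{The models.}
Let $S$ consist of $D$ binary trees of depth $b$, and let $P_0$ be uniform on their roots. There is also one target state and one unsafe state. At an internal node the first action leads to the left child, and all others lead to the right child.

Put $\alpha=1/(H-b)$ and $\theta=26\Delta\le1/4$. At a leaf, the process stays with probability $1-\alpha$. Otherwise it moves to the target or to the unsafe state, each with conditional probability $1/2$. The exception is that each tree may have one \emph{special} pair of a leaf and an action, for which the conditional probability of the target is $1/2+\theta$.

Uniform distributions on $S$ and on single trees give $C_k\le2^{b+1}$, so $\Lambda^*,\bar\Lambda\le\Lambda$. For a node $x$ of depth $|x|$,
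\begin{equation}\label{eq:val}
W_k^*(x)=\big(1-(1-\alpha)^{(H-k-b+|x|)_+}\big)\Big(\tfrac12+\theta\,\ind\{x\text{ is on the path to a special leaf}\}\Big).
\end{equation}

\paragraph{The class.}
Let $\W$ consist of the functions that have the form \eqref{eq:val} on each tree, with $k$ and the special leaf, if any, chosen separately for each tree. Then $\zeta_\infty=0$.

Consider $i$ pairs of a node and a threshold in one tree. Compare each threshold with the two possible values of \eqref{eq:val} at its node. These $2i$ comparisons are monotone in $k$, so they have at most $2i+1$ joint outcomes. The nodes that lie on a path are determined by the deepest of them, which leaves at most $i+1$ possibilities. Shattering requires $2^i\le(2i+1)(i+1)$, hence $i\le6$. So $\W$ has pseudo dimension at most $6D$.

\paragraph{The bound.}
Independently for each tree, let there be no special pair with probability $1/2$. Otherwise choose it uniformly among the $N=2^b|\A|$ pairs. The two possible values at a root differ by at least $(1-e^{-1})\theta>16\Delta$. Guess whether each tree has a special pair by rounding $\hat r$ at its root to the nearer value. If the error is at most $\Delta$, at most a fraction $1/8$ of the guesses is wrong. So the expected fraction of wrong guesses is at most $1/4$.

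Fix a tree $i$. Let $\Prob_0$ be the joint law of the other trees and the whole run when tree $i$ has no special pair. Let $\Prob_z$ be that law when its special pair is $z$. Let $n_z$ count the queries of $z$, and let $n_i$ be the sum of the $n_z$ over the tree. By the chain rule,
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_z)=-\tfrac\alpha2\ln(1-4\theta^2)\,\E_0n_z\le3\alpha\theta^2\,\E_0n_z .
\]
Under the prior, $\E_0n_i\le2\E n_i$. By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_0$ and the average of the $\Prob_z$ is at most $\sqrt{3\alpha\theta^2\E n_i/N}$. The guess for tree $i$ is therefore wrong with probability at least $\frac12\big(1-\sqrt{3\alpha\theta^2\E n_i/N}\big)$.

Averaging over $i$ and using $\sum_in_i\le n$ gives
\[
\frac14\ge\frac12\Big(1-\sqrt{\frac{3\alpha\theta^2n}{ND}}\Big).
\]
Since $H-b\ge H/2$, we conclude that
\[
n\ge\frac{ND}{12\alpha\theta^2}\ge\frac{|\A|\Lambda D}{48\cdot26^2\,\Delta^2}\ge\frac{|\A|\Lambda d}{2\cdot10^5\,\Delta^2}.\tag*{\qed}
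\]

\end{document}
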